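\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Error Bound for Decentralized Learning of Gaussian Trees from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the recovery of a $d$-node tree-structured Gaussian graphical model by the Chow-Liu algorithm when each coordinate arrives over its own Gaussian channel. The main theorem of Hussain \cite{Hussain} states an exponential bound on the probability of returning a wrong tree, so that $\mathcal{O}(\log(d/\delta))$ samples suffice for failure probability $\delta$.

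We give a short self-contained proof. A rotation of the plane reduces the comparison of two estimated correlations to the sign of a sum of Gaussian products, and one Gaussian integral bounds the probability of a wrong sign. The proof needs no truncation, normal approximation, chi-square tail bound, or positivity of the correlations. The statement in \cite{Hussain} is false if its channel means and its small constant $t$ are unrestricted. We determine exactly when it holds for all sample sizes, and prove it in all those cases.
\end{abstract}

\begin{IEEEkeywords}
Chow-Liu algorithm, Gaussian tree model, Gaussian channel, crossover event, sample complexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{ensors} in a decentralized system often observe one variable each, so that none of them can detect a dependence on its own. They send their readings to a fusion center (FC), which has to infer the dependence graph from whatever the channels deliver. When this graph is a tree, the usual method is the Chow-Liu algorithm \cite{Chow}, and the basic question is how fast its error probability falls with the number of samples.

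\subsection{Motivation and Literature Review}

Tan \textit{et al.} \cite{Tan} found the error exponent of the Chow-Liu algorithm for noiseless tree-structured Gaussian graphical models (GGMs). They did so by studying crossover events, in which a non-edge looks at least as strong as an edge. Tavassolipour \textit{et al.} \cite{Tavass} summed over these events to obtain a finite-sample bound with prefactor $d^3$ for quantized data. Wang \textit{et al.} \cite{Wang} obtained optimal rates for noiseless data with a different algorithm. For noisy data, Casanellas \textit{et al.} \cite{Casanellas} characterized when the Chow-Liu algorithm is consistent, and Nikolakakis \textit{et al.} \cite{Nikolakakis} proved a sample bound that is polylogarithmic in $d/\delta$.

Theorem 1 of Hussain \cite{Hussain} gives a logarithmic sample bound for Gaussian channels with a common variance and possibly different means. Its argument splits a crossover into a noise part and a data part. The noise part is treated as if it were normal, the data part is treated as if it were bounded, and the passage to trees is quoted from \cite{Tavass}. Moreover, the event that is bounded is a reversal by a margin $2t$, although any reversal causes an error.

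The logarithmic rate itself is not new. The simplest rigorous route to it that we know estimates every entry of the covariance matrix to within half the correlation gap. One writes each product as a difference of squares and applies upper and lower chi-square tail bounds, as in the standard covariance estimate \cite[Lemma 1]{Ravikumar}. Nonzero means add linear terms, which need a further bound.

We estimate only signs. For centered variables, the probability that a Gaussian inner product has the wrong sign is the \emph{flipping probability} of random projections, which Durrant and Kab\'an computed and bounded \cite{Durrant}, \cite[Lemma 1.1]{Kaban}. Tadi\'c \textit{et al.} \cite[Theorem 3.1]{Tadic} used it to compare two inner products that share a vector. These are the closest precedents for our argument. In a tree we must also compare pairs with no common node, and in the model of \cite{Hussain} the variables are not centered.

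\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A Short Proof:} Theorem \ref{thm:main} bounds the error probability by a single explicit exponential, for the estimator of \cite{Hussain} and with channel means allowed. It implies the bound of \cite{Hussain} for all small $t$, together with its sample complexity. A rotation handles the pairs with no common node, and Jensen's inequality handles the means.
\item \textbf{Range of Validity:} The bound of \cite{Hussain} cannot be proved without restrictions, as Examples \ref{ex:means} and \ref{ex:t} show. Theorem \ref{thm:range} shows that the hypothesis of Theorem \ref{thm:main} is necessary, and it identifies all admissible $t$. Theorem \ref{thm:bounded} covers data that are literally bounded.
\end{itemize}

\subsection{Paper Organization and Notations}

Section \ref{sec:prelim} describes the model and the bound to be proved. The whole proof of Theorem \ref{thm:main} is in Section \ref{sec:main} and Appendices \ref{app:sign} and \ref{app:cross}. Section \ref{sec:range}, which that proof does not use, examines the hypotheses, and Section \ref{sec:concl} concludes.

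Vectors are in bold, a superscript $(k)$ marks the $k$th sample, and logarithms are natural.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Gaussian Graphical Models (GGMs)}

Let $T$ be a tree on $\{1,\dots,d\}$, where $d\ge3$. Let $\mathbf X$ be a centered Gaussian vector with unit variances that is Markov on $T$, with correlations $0<|\rho_e|<1$ on the edges. The correlation $\rho_{rs}$ of any two nodes is then the product of the $\rho_e$ along the path between them.

\subsection{Problem Statement}

The FC receives $n$ independent copies of $\mathbf Y$, where
\[
Y_i=X_i+N_i,\qquad N_i\sim\mathcal N(\nu_i,\sigma^2),\qquad \sigma>0,
\]
and $\mathbf X,N_1,\dots,N_d$ are independent. Its task is to find $T$. We write
\[
v=1+\sigma^2,\qquad w=2+\sigma^2,\qquad \mu=\max_i|\nu_i|,
\]
and $R_{ij}=\E[Y_iY_j]=\rho_{ij}+\nu_i\nu_j$ for $i\ne j$.

\subsection{Chow-Liu Algorithm}

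As in \cite{Hussain}, the FC computes
\[
\hat\rho_{ij}=\frac1{nv}\sum_{k=1}^nY_i^{(k)}Y_j^{(k)} .
\]
The estimated mutual information increases with $|\hat\rho_{ij}|$, and only the order of the weights matters. The output $\hat T$ is therefore taken to be any maximum weight spanning tree for the weights $|\hat\rho_{ij}|$.

\begin{definition}[Competing pair and crossover event \cite{Tan,Tavass}]
An edge $e$ of $T$ and a non-edge $f$ form a \emph{competing pair} if $e$ lies on the path in $T$ between the ends of $f$. Their \emph{crossover event} is $\{|\hat\rho_e|\le|\hat\rho_f|\}$.
\end{definition}

Taking minima over competing pairs, define the gaps before and after transmission:
\begin{equation}\label{eq:gaps}
\Delta=\min(|\rho_e|-|\rho_f|),\qquad \Gamma=\min(|R_e|-|R_f|).
\end{equation}
If $\rho_{\min}\le|\rho_e|\le\rho_{\max}$ on all edges, the product formula gives $\Delta\ge\rho_{\min}(1-\rho_{\max})$. In particular, $0<\Delta<1$.

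\subsection{The Bound to Be Proved}

In \cite{Hussain} the correlations are positive, the means $\nu_i$ take values in $\{\mu_1,\mu_2\}$, and the Gaussian data are regarded as approximately bounded by $M\ge3$ standard deviations. Theorem 1 of that paper asserts, for a small constant $t>0$, that
\begin{equation}\label{eq:H}
\Pr(\hat T\ne T)\le d^3\left(e^{-nA_t}+e^{-nB_t}\right),\qquad
A_t=\frac{t^2v^2}{2\sigma_L^2},\quad B_t=\frac{2(\Delta+t)^2}{(b_M-a_M)^2}.
\end{equation}
Here $\sigma_L^2=2(v^2-1)+2v(\mu_1^2+\mu_2^2)$. The interval $[a_M,b_M]$ contains the values of $x_rx_s-x_ix_j$ on $[-M,M]^d$, so $b_M-a_M\ge4M^2\ge36$.

In \cite{Hussain}, $B_t$ is written with the gap of an unspecified pair. We use the smallest gap $\Delta$, as a union bound requires. Theorem \ref{thm:main} does not depend on this choice.

\subsection{Positive Gap Assumption}

Our only further assumption is $\Gamma>0$. It holds when the means vanish, since then $\Gamma=\Delta$.

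It also holds under the assumptions from which \eqref{eq:H} is derived in \cite{Hussain}. There, the two node pairs being compared carry the same two means. On a path $i$--$j$--$l$ this forces $\nu_i=\nu_j=\nu_l$. Hence all the means agree, and positivity of the correlations gives $\Gamma=\Delta$. If $\Gamma\le0$, then \eqref{eq:H} is false by Theorem \ref{thm:range}.

\section{Structure Learning in the Presence of Gaussian Channels}\label{sec:main}

\subsection{Probability of a Crossover Event}

We begin with a single product.

\begin{lem}[The probability of a wrong sign]\label{lem:sign}
Let $U,V$ be jointly Gaussian with arbitrary means. Suppose that $m=\E[UV]>0$ and $\E[U^2]\E[V^2]-m^2\le D$, where $D>0$. Then $n$ independent copies of $(U,V)$ satisfy
\[
\Pr\Big(\sum_{k=1}^nU^{(k)}V^{(k)}\le0\Big)\le\Big(1+\frac{m^2}{D}\Big)^{-n/2}.
\]
\end{lem}
\begin{proof}
This is shown in Appendix \ref{app:sign}.
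\end{proof}

A crossover involves two products, which together form an inner product of two planar vectors. We turn the axes until each coordinate contributes half of the mean, and apply Lemma \ref{lem:sign} to each coordinate.

\begin{lem}[The probability of a crossover event]\label{lem:cross}
Let $\Gamma>0$ and $D=w(w+8\mu^2)$. Every competing pair satisfies
\[
\Pr(|\hat\rho_e|\le|\hat\rho_f|)\le4\Big(1+\frac{\Gamma^2}{4D}\Big)^{-n/2}.
\]
\end{lem}
\begin{proof}
This is shown in Appendix \ref{app:cross}.
\end{proof}

\begin{rem}
For zero means, Lemma \ref{lem:sign} is the Chernoff bound for the flipping probability of \cite{Durrant,Kaban,Tadic}, and we claim no novelty for that case. The rotation is the $2\times2$ case of the classical fact that a real square matrix is orthogonally similar to one with constant diagonal \cite[Section 2.2]{Horn}. The exchange argument and the count below are standard \cite{Tan,Tavass}.
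\end{rem}

\subsection{Probability of Incorrect Recovery}

\begin{thm}[Incorrect recovery probability]\label{thm:main}
If $\Gamma>0$, then for every $n$,
\begin{equation}\label{eq:main}
\Pr(\hat T\ne T)\le d^3e^{-n\kappa},\qquad
\kappa=\frac12\log\Big(1+\frac{\Gamma^2}{4w(w+8\mu^2)}\Big).
\end{equation}
In particular, \eqref{eq:H} holds for every $n$ and every $0<t\le\sigma_L\sqrt{2\kappa}/v$, even with its second term deleted.
\end{thm}

\begin{proof}
Suppose that $\hat T\ne T$, and take an edge $f$ of $\hat T$ that is not in $T$. Deleting $f$ cuts $\hat T$ into two parts. The path in $T$ between the ends of $f$ has an edge $e$ joining these parts. Then $\hat T-f+e$ is a spanning tree, so the maximality of $\hat T$ gives $|\hat\rho_e|\le|\hat\rho_f|$. Thus some competing pair has a crossover.

Each of the $d-1$ edges of $T$ separates at most $d^2/4$ pairs of nodes, so there are at most $(d-1)d^2/4$ competing pairs. Summing Lemma \ref{lem:cross} over them proves \eqref{eq:main}. The condition on $t$ says that $A_t\le\kappa$, which gives \eqref{eq:H}.
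\end{proof}

\begin{rem}
Since $\log(1+x)\ge x/(1+x)$, the error probability is at most $\delta$ once
\[
n\ge\Big(2+\frac{8w(w+8\mu^2)}{\Gamma^2}\Big)\log\frac{d^3}{\delta}.
\]
For fixed gap and channel parameters, this is the $\mathcal O(\log(d/\delta))$ sample complexity of \cite{Hussain}. Neither boundedness nor positivity has been used. If all $R_{ij}$ are positive, the theorem also holds for the signed weights $\hat\rho_{ij}$, whose crossover is the case $\varepsilon=-1$ in Appendix \ref{app:cross}.
\end{rem}

\begin{rem}
The FC can always secure a positive gap by subtracting each sensor's sample mean. Change to an orthonormal basis of $\mathbb R^n$ that contains $(1,\dots,1)/\sqrt n$. The centered sums of products are then seen to have the law produced by $n-1$ samples with zero channel means. For this modified estimator, Theorem \ref{thm:main} gives
\[
\Pr(\hat T\ne T)\le d^3\Big(1+\frac{\Delta^2}{4w^2}\Big)^{-(n-1)/2}
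\]
for arbitrary unknown means.
\end{rem}

\section{Range of Validity of the Bound}\label{sec:range}

\subsection{The Channel Means and the Constant $t$}

For a competing pair $e=\{i,j\}$, $f=\{r,s\}$ with $R_e\neq0$, put
\begin{equation}\label{eq:W}
W_\varepsilon=\operatorname{sign}(R_e)\,Y_iY_j+\varepsilon\,Y_rY_s,\qquad \varepsilon=\pm1.
\end{equation}
When $\Gamma>0$, let
\[
\kappa^*=\min_{(e,f),\,\varepsilon}\ \sup_{\lambda\ge0}\left(-\log\E[e^{-\lambda W_\varepsilon}]\right).
\]
This is the analogue, for the present estimator, of the error exponent in \cite{Tan}. Unlike $\kappa$, it is given only implicitly.

\begin{thm}[When the bound holds]\label{thm:range}
Let $t>0$.
\begin{enumerate}
\item If $\Gamma\le0$, then $\liminf_n\Pr(\hat T\ne T)>0$, so \eqref{eq:H} fails for all large $n$.
\item Let $\Gamma>0$. If $\min(A_t,B_t)\le\kappa^*$, then \eqref{eq:H} holds for all $n$. Otherwise it fails for all large $n$.
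\item Let $\Gamma\ge\Delta$ and let all $\nu_i$ lie in $\{\mu_1,\mu_2\}$. Then \eqref{eq:H} holds for all $n$ whenever $t\le\Delta/(6v)$. For zero means, $t\le\Delta/(2v)$ suffices.
\end{enumerate}
\end{thm}
\begin{proof}
This is shown in Appendix \ref{app:range}.
\end{proof}

\begin{ex}[The means cannot be arbitrary]\label{ex:means}
Take the chain $1$--$2$--$3$ with both edge correlations $1/2$ and with means $(1,0,1)$. Then $R_{12}=R_{23}=1/2$ and $R_{13}=5/4$. Hence $\Gamma<0$, and \eqref{eq:H} fails for every $t>0$.
\end{ex}

\begin{ex}[The constant $t$ must depend on the model]\label{ex:t}
Take the same chain with $\mu_1=\mu_2=0$ and both edge correlations $1/(2v)$, where $8(v^2-1)\ge(b_M-a_M)^2$. One of the variables \eqref{eq:W} is $Y_1(Y_2-Y_3)$. Its two factors have squared correlation $c^2=\Delta^2/(2v^2-1)$.

After normalizing the factors, the value of $\lambda$ in \eqref{eq:integral} below minimizes the convex function $\E[e^{-\lambda UV}]$. Indeed, the integrand there is even in $x$, so $\E[UVe^{-\lambda UV}]=0$. For every $t\ge\Delta/v$ it follows that
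\[
\kappa^*\le-\tfrac12\log(1-c^2)\le\frac{\Delta^2}{4v^2-2-2\Delta^2}<\frac{\Delta^2}{4(v^2-1)}\le\min(A_t,B_t),
\]
and \eqref{eq:H} fails. So the constant $1/2$ in part 3 cannot be raised to $1$. Letting $v\to\infty$ shows that no fixed $t$ works for all models.
\end{ex}

\subsection{Bounded Data}

So far the data have been Gaussian, as in the problem statement of \cite{Hussain}. Data that have really been clipped or truncated have a different law and a different gap. The same proof covers them after conditioning.

\begin{thm}[Incorrect recovery probability for bounded data]\label{thm:bounded}
Let $\mathbf X$ have any law on $[-M,M]^d$. Define $\Gamma$ by \eqref{eq:gaps} with $R_{ij}=\E[Y_iY_j]$, and put $H=(M+\mu)^2$. If $\Gamma>0$, then
\[
\Pr(\hat T\ne T)\le d^3e^{-n\kappa'},\qquad
\kappa'=\frac12\log\Big(1+\frac{\Gamma^2}{16(\sigma^2+2H)^2}\Big).
\]
Hence \eqref{eq:H} holds for $0<t\le\sigma_L\sqrt{2\kappa'}/v$.
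\end{thm}
\begin{proof}
This is shown in Appendix \ref{app:bounded}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The error bound for the Chow-Liu algorithm over Gaussian channels follows from an edge exchange, a rotation of the plane, and one Gaussian integral, with Jensen's inequality absorbing the channel means. The bound of \cite{Hussain} is true for small $t$ exactly when the received gap $\Gamma$ is positive. Centering the data at the FC guarantees a positive gap.

\appendices

\section{Proof of Lemma \ref{lem:sign}}\label{app:sign}

\begin{proof}
Let $c=m/\sqrt{\E[U^2]\E[V^2]}$, so that $1-c^2\le(1+m^2/D)^{-1}$. Rescale so that $\E[U^2]=\E[V^2]=1$. If $c=1$, then $U=V\ne0$ almost surely and the probability is zero. Otherwise put $\lambda=c/(1-c^2)$. By Markov's inequality the probability is at most $(\E[e^{-\lambda UV}])^n$, so it suffices to show that $\E[e^{-\lambda UV}]\le\sqrt{1-c^2}$.

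If the means are zero, the factor $e^{-\lambda xy}$ cancels the cross term in the density of $(U,V)$:
\begin{equation}\label{eq:integral}
\E[e^{-\lambda UV}]=\frac1{2\pi\sqrt{1-c^2}}\iint\exp\Big(-\frac{x^2+y^2}{2(1-c^2)}\Big)\,dx\,dy=\sqrt{1-c^2}.
\end{equation}

In general, write $(U,V)=\mathbf a+\mathbf G$ with $\mathbf G$ centered, and let $\phi(\mathbf z)=\E[e^{-\lambda(z_1+G_1)(z_2+G_2)}]$. Take $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf a\mathbf a^{\mathsf T})$ independent of $\mathbf G$. The centered pair $\mathbf Z+\mathbf G$ has the same second moments as $(U,V)$, so $\E[\phi(\mathbf Z)]=\sqrt{1-c^2}$ by \eqref{eq:integral}. In particular, the Gaussian integral defining $\phi$ converges for some $\mathbf z$, and hence for all $\mathbf z$. Completing the square gives $\phi(\mathbf z)=\phi(\mathbf 0)e^{q(\mathbf z)}$ for some quadratic form $q$. Since $\E[q(\mathbf Z)]=q(\mathbf a)$, Jensen's inequality yields
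\[
\E[e^{-\lambda UV}]=\phi(\mathbf a)\le\E[\phi(\mathbf Z)]=\sqrt{1-c^2}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:cross}}\label{app:cross}

\begin{proof}
Write $e=\{i,j\}$ and $f=\{r,s\}$ with $i\ne r$ and $j\ne s$, exchanging $r$ and $s$ if necessary. For $\varepsilon=\pm1$, consider the planar vectors
\[
\mathbf P=(Y_i,\ Y_r),\qquad \mathbf Q=(\operatorname{sign}(R_e)Y_j,\ \varepsilon Y_s).
\]
They satisfy $\E[\mathbf P\cdot\mathbf Q]=|R_e|+\varepsilon R_f\ge\Gamma$. A crossover forces $\sum_k\mathbf P^{(k)}\cdot\mathbf Q^{(k)}\le0$ for at least one of the two values of $\varepsilon$.

Fix $\varepsilon$, and let $U_\theta,V_\theta$ be the components of $\mathbf P,\mathbf Q$ along $(\cos\theta,\sin\theta)$. For every $\theta$,
\[
\mathbf P\cdot\mathbf Q=U_\theta V_\theta+U_{\theta+\pi/2}V_{\theta+\pi/2}.
\]
A quarter turn exchanges the two products. By continuity, some $\theta$ gives them equal means, each at least $\Gamma/2$. If the sample sum of $\mathbf P\cdot\mathbf Q$ is nonpositive, so is that of one of these products. Counting both values of $\varepsilon$, the crossover is covered by four events of the kind in Lemma \ref{lem:sign}, each with $m\ge\Gamma/2$.

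It remains to check the value of $D$. Each factor $U$ or $V$ has the form $\alpha Y_p+\beta Y_{p'}$ with $p\ne p'$ and $\alpha^2+\beta^2=1$. Its variance is therefore at most $v+1=w$, and its mean is at most $\sqrt2\mu$ in absolute value. With $a=\E[U]$ and $b=\E[V]$,
\begin{align*}
\E[U^2]\E[V^2]-m^2&=\Var(U)\Var(V)-\Cov(U,V)^2+\Var(bU-aV)\\
&\le w^2+w(|a|+|b|)^2\le w(w+8\mu^2).\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{thm:range}}\label{app:range}

\begin{proof}
If a competing pair has $|\hat\rho_f|>|\hat\rho_e|$, then the spanning tree $T-e+f$ is heavier than $T$, so $\hat T\ne T$. We use this in the first two parts.

\textbf{Part 1:} Take a competing pair with $|R_e|\le|R_f|$, and a sign $\eta$ with $\eta R_f=|R_f|$. The vector $(Y_iY_j,Y_rY_s)$ has nonsingular covariance, because its entries are distinct monomials and $\mathbf Y$ has a density. By the central limit theorem, the probability of
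\[
\eta(v\hat\rho_f-R_f)>|v\hat\rho_e-R_e|
\]
tends to a positive limit. On this event, $v|\hat\rho_f|>|R_f|+|v\hat\rho_e-R_e|\ge v|\hat\rho_e|$.

\textbf{Part 2:} We showed in proving Theorem \ref{thm:main} and Lemma \ref{lem:cross} that an error forces $\sum_kW_\varepsilon^{(k)}\le0$ for one of at most $d^3$ variables \eqref{eq:W}. Markov's inequality gives $\Pr(\hat T\ne T)\le d^3e^{-n\kappa^*}$, which proves the first assertion.

For the converse we use Cram\'er's theorem \cite[Corollaries 2.2.19 and 6.1.6]{Dembo}. Let $\overline{\mathbf W}$ be the mean of $n$ independent copies of a vector $\mathbf W$ whose moment generating function is finite near the origin, and let $I(\mathbf x)=\sup_{\mathbf u}(\mathbf u\cdot\mathbf x-\log\E[e^{\mathbf u\cdot\mathbf W}])$. For closed $F$ and open $O$, the theorem states that
\[
\limsup_n\tfrac1n\log\Pr(\overline{\mathbf W}\in F)\le-\inf_FI,\qquad
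\liminf_n\tfrac1n\log\Pr(\overline{\mathbf W}\in O)\ge-\inf_OI.
\]
In one dimension it also gives $\frac1n\log\Pr(\overline W\le0)\to\inf_{\lambda\ge0}\log\E[e^{-\lambda W}]$.

Apply this to $\mathbf W=(W_{+1},W_{-1})$ for a pair attaining $\kappa^*$, with $F=\mathbb R^2\setminus(0,\infty)^2$ and $O=\{x_1x_2<0\}$. The one-dimensional limit and the upper bound give $\inf_FI\le\kappa^*$.

The function $I$ is nonnegative and convex, and it vanishes at $\E[\mathbf W]\in(0,\infty)^2$. Hence $\inf_FI=\inf_{\partial F}I$. The support of $\mathbf W$ is all of $\mathbb R^2$, so $I$ is finite and therefore continuous. Since $\partial F$ lies in the closure of $O$, we obtain $\inf_OI\le\kappa^*$.

Finally, $\overline{\mathbf W}\in O$ means that $\hat\rho_e^2<\hat\rho_f^2$. Thus $\Pr(\hat T\ne T)\ge e^{-n\kappa^*-o(n)}$, which contradicts \eqref{eq:H} for large $n$ if $\min(A_t,B_t)>\kappa^*$.

\textbf{Part 3:} By Theorem \ref{thm:main} it suffices to show that $\min(A_t,B_t)\le\kappa$. Let $D=w(w+8\mu^2)$. From $\Gamma\ge\Delta$, $\Delta<1$ and $\log(1+x)\ge x/(1+x)$, we get $\kappa\ge\Delta^2/(8D+2)$.

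Let $t\le\Delta/(6v)$. Then $A_t\le\Delta^2/(72\sigma_L^2)$ and $B_t\le\Delta^2/476$. Since $w\le2v$ and $\mu^2\le\mu_1^2+\mu_2^2$, we have $D\le8\sigma_L^2+4$. Thus $8D+2\le64\sigma_L^2+34$. This is at most $72\sigma_L^2$ if $\sigma_L^2\ge5$, and less than $476$ otherwise.

Now let the means be zero and $t\le\Delta/(2v)$. Then $A_t\le\Delta^2/(16(v^2-1))$ and $B_t\le\Delta^2/288$. Here $8D+2=8(v+1)^2+2$. This is at most $16(v^2-1)$ if $v\ge4$, and less than $288$ otherwise.
\end{proof}

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}

\begin{proof}
Lemma \ref{lem:sign} remains true for independent Gaussian pairs with a common covariance and different means $\mathbf a_1,\dots,\mathbf a_n$, provided all second moments are averaged over $k$. Indeed, take $\mathbf Z\sim\mathcal N(\mathbf 0,\frac1n\sum_k\mathbf a_k\mathbf a_k^{\mathsf T})$ in its proof. Markov's inequality then bounds the probability by
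\[
\prod_k\phi(\mathbf a_k)=\big(\phi(\mathbf 0)e^{\E[q(\mathbf Z)]}\big)^n\le(1-c^2)^{n/2}.
\]

Given the original data, the averaged second moment of $Y_i$ and $Y_j$, for $i\ne j$, is
\[
\bar R_{ij}=\frac1n\sum_k(X_i^{(k)}+\nu_i)(X_j^{(k)}+\nu_j).
\]
Hoeffding's inequality \cite{Hoeffding} states that an average of $n$ independent variables in $[-H,H]$ deviates from its mean by at least $u$ with probability at most $2e^{-nu^2/(2H^2)}$. So all $|\bar R_{ij}-R_{ij}|$ are below $\Gamma/4$, except with probability at most $d^2e^{-n\Gamma^2/(32H^2)}\le d^2e^{-n\kappa'}$.

Condition on data outside this exceptional set. The gap of $\bar R$ is at least $\Gamma/2$, and each factor $U,V$ in Appendix \ref{app:cross} has averaged second moment at most $\sigma^2+2H$. The proofs of Lemma \ref{lem:cross} and Theorem \ref{thm:main} therefore apply with gap $\Gamma/2$ and $D=(\sigma^2+2H)^2$. They bound the conditional error probability by $(d-1)d^2e^{-n\kappa'}$. Adding the exceptional probability completes the proof.
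\end{proof}

\begin{thebibliography}{99}

\bibitem{Hussain}
A.~Hussain, ``Decentralized learning of tree-structured Gaussian graphical models from noisy data,'' arXiv:2109.10642, Sep. 2021.

\bibitem{Chow}
C.~Chow and C.~Liu, ``Approximating discrete probability distributions with dependence trees,'' \textit{IEEE Trans. Inf. Theory}, vol. 14, no. 3, pp. 462--467, 1968.

\bibitem{Tan}
V.~Y.~F. Tan, A.~Anandkumar, and A.~S. Willsky, ``Learning Gaussian tree models: analysis of error exponents and extremal structures,'' \textit{IEEE Trans. Signal Process.}, vol. 58, no. 5, pp. 2701--2714, 2010.

\bibitem{Tavass}
M.~Tavassolipour, S.~A. Motahari, and M.-T. Manzuri Shalmani, ``Learning of tree-structured Gaussian graphical models on distributed data under communication constraints,'' \textit{IEEE Trans. Signal Process.}, vol. 67, no. 1, pp. 17--28, 2019.

\bibitem{Wang}
Y.~Wang, M.~Gao, W.~M. Tai, B.~Aragam, and A.~Bhattacharyya, ``Optimal estimation of Gaussian (poly)trees,'' arXiv:2402.06380, 2024.

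\bibitem{Casanellas}
M.~Casanellas, M.~Garrote-L\'opez, and P.~Zwiernik, ``Robust estimation of tree structured models,'' arXiv:2102.05472, 2021.

\bibitem{Nikolakakis}
K.~E. Nikolakakis, D.~S. Kalogerias, and A.~D. Sarwate, ``Learning tree structures from noisy data,'' in \textit{Proc. AISTATS}, PMLR 89, 2019, pp. 1771--1782.

\bibitem{Ravikumar}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \textit{Electron. J. Stat.}, vol. 5, pp. 935--980, 2011.

\bibitem{Durrant}
R.~J. Durrant and A.~Kab\'an, ``Sharp generalization error bounds for randomly-projected classifiers,'' in \textit{Proc. ICML}, PMLR 28(3), 2013, pp. 693--701.

\bibitem{Kaban}
A.~Kab\'an and R.~J. Durrant, ``Structure-aware error bounds for linear classification with the zero-one loss,'' arXiv:1709.09782, 2017.

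\bibitem{Tadic}
T.~Tadi\'c, C.~Becker, and J.~Neville, ``Node similarities under random projections: limits and pathological cases,'' in \textit{Proc. ICLR}, 2025; arXiv:2404.10148.

\bibitem{Horn}
R.~A. Horn and C.~R. Johnson, \textit{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{Dembo}
A.~Dembo and O.~Zeitouni, \textit{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \textit{J. Amer. Statist. Assoc.}, vol. 58, no. 301, pp. 13--30, 1963.

\end{thebibliography}
\end{document}
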